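# A short convergence proof for the discretization of planar location problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carrizosa and Puerto (1995) minimize a location objective over a closed convex planar set by restricting it to finer and finer lattices built on two feasible points. Their main theorem says that the accumulation points of the lattice minimizers are optimal. A short, complete proof is given, in which a feasible lattice point is obtained explicitly by rounding two numbers. No interior point is used, and the objective only has to be continuous. For the location objective, the same point shows that the error is at most linear in the mesh.

**Keywords:** Location; Discretization; Lattices; Convergence

## 1. Introduction

This note deals with the single-facility location problem

$$
\text{(P)}\qquad \min_{x\in X}\ F(x)=\phi(\gamma_1(x-a_1),\dots,\gamma_n(x-a_n)).
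$$

Here $X\subseteq\mathbb R^2$ is closed and convex, and the $a_i$ are the demand points. Each $\gamma_i$ is a gauge, that is, a finite sublinear function positive outside the origin. The function $\phi$ is a norm, nondecreasing on $\mathbb R^n_+$.

Carrizosa and Puerto (1995) replace $X$ by its intersection with a lattice of mesh $\delta$. Their Theorem 4 states that, as $\delta\to0$, the discrete minimizers can accumulate only at optimal solutions of (P). Two remarks locate the difficulty.

(i) The passage to the limit is routine once feasible points are known to be limits of *feasible* lattice points. This is the usual consistency argument for discrete approximations (see, e.g., Grigorieff and Reemtsen, 1990). The original proof uses it, and so do we.

(ii) The existence of those lattice points is asserted in the original proof without argument. It cannot be bypassed, since it is the theorem itself for $F(x)=\|x-z\|$, $z\in X$. The nearest lattice point may be infeasible, and for a convex set in arbitrary position the assertion is false (Section 5).

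We know of no later proof written for this theorem, but standard tools can fill the gap. One separates the cases in which the affine hull of $X$ is a line or the plane, and checks in each that the lattice is fine within that hull. One then takes a relative ball inside $X$ (Rockafellar, 1970, Section 6) and shrinks it towards the given point, keeping it large enough to meet the lattice. Such shrinking is familiar from cutting-plane methods (Nemirovsky and Yudin, 1983; Basu, 2022, Section 4.2). A second tool, the closest to ours, is the rounding of the weights of a convex combination, as in De Loera et al. (2008) and Hildebrand (2026, proof of Corollary 1.3). It is applied there to rational polytopes, with a mesh adapted to their vertices.

Our observation is that the weights can still be rounded, for every real mesh $\delta\le1$, in the triangle formed by the two starting points and an *arbitrary* feasible point. This removes the affine hull, the distinction of dimensions, the inner ball and the comparison of its radius with the mesh. Only the definition of a convex set is used.

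The whole proof consists of Lemma 1 and Theorem 1. Sections 4 and 5 contain complements on which it does not depend.

## 2. The lattice $L_\delta$

Fix two different points $x^1,x^2\in X$, put $u=x^2-x^1$, and fix a nonzero vector $v$ orthogonal to $u$. For $\delta>0$, let

$$
L_\delta=x^1+\delta\mathbb Z u+\delta\mathbb Z v .
$$

We use coordinates with origin $x^1$ and basis $u,v$, so that

$$
x^1=(0,0),\qquad x^2=(1,0),\qquad L_\delta=\delta\mathbb Z^2 .
$$

To reach the lattice from a feasible point, we move towards $x^1$ onto a row of the lattice, and then to the right along that row.

**Lemma 1.** *For every $z\in X$ there are points $y_\delta\in X\cap L_\delta$, $0<\delta\le1$, such that $y_\delta\to z$ as $\delta\to0$.*

**Proof.** Write $z=(\alpha,\beta)$ and fix $c>0$ with $c\beta\in\mathbb Z$. Let $s$ be $1-\delta$ rounded down to an integer multiple of $c\delta$, and take $t\in[0,\delta)$ with $s\alpha+t\in\delta\mathbb Z$. Then

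$$
y_\delta=(s\alpha+t,\ s\beta)=s\,z+t\,x^2+(1-s-t)\,x^1 \tag{1}
$$

has both coordinates in $\delta\mathbb Z$. It lies in the convex set $X$ because $s,t\ge0$ and $s+t\le1$. As $\delta\to0$ we have $s\to1$ and $t\to0$, so $y_\delta\to z$. □

## 3. Convergence of the discretization

The discretized problem is

$$
(\mathrm P_\delta)\qquad \min\{F(x):x\in X\cap L_\delta\}.
$$

Gauges and norms are continuous, hence so is the location objective. The next statement therefore contains Theorem 4 of Carrizosa and Puerto (1995). The set $X$ may be unbounded or have empty interior, and the lattices need not be nested.

**Theorem 1.** *Let $X\subseteq\mathbb R^2$ be a closed convex set containing $x^1\neq x^2$, and let $F:X\to\mathbb R$ be any continuous function. Let $\delta_k>0$ tend to $0$, and let $\xi^k$ be optimal for $(\mathrm P_{\delta_k})$. Then every accumulation point of $\{\xi^k\}$ minimizes $F$ on $X$.*

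**Proof.** Suppose $\xi^k\to\xi$ along a subsequence. Since $X$ is closed, $\xi\in X$. For any $z\in X$, the points of Lemma 1 satisfy $F(\xi^k)\le F(y_{\delta_k})$ once $\delta_k\le1$. In the limit, $F(\xi)\le F(z)$. □

From now on $F$ is the location objective, and $S$ is the set of optimal solutions of (P). As $\phi$ is convex and nondecreasing, $F$ is convex. Monotonicity also gives

$$
F(x)\ge\phi(1,0,\dots,0)\,\gamma_1(x-a_1),
$$

so the level sets of $F$ are compact. This yields the corollary that accompanies the original theorem.

**Corollary 1.** *Problem (P) and all problems $(\mathrm P_\delta)$ have optimal solutions. If $S=\{x^*\}$, the sequence $\{\xi^k\}$ of Theorem 1 converges to $x^*$.*

**Proof.** The point $x^1$ is feasible for all these problems, so each may be restricted to the compact set $\{x\in X:F(x)\le F(x^1)\}$. Hence the minima are attained and $\{\xi^k\}$ is bounded. A bounded sequence whose only accumulation point is $x^*$ converges to $x^*$. □

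## 4. Further results

### Error bounds

Write $\operatorname{val}$ for optimal values, and let $M=\max\{F(x^1),F(x^2)\}$.

**Corollary 2.** *Let $x^*=(\alpha,\beta)\in S$, and let $c>0$ satisfy $c\beta\in\mathbb Z$. For $0<\delta\le1$,*

$$
0\le \operatorname{val}(\mathrm P_\delta)-\operatorname{val}(\mathrm P)\le(1+c)\,\bigl(M-\operatorname{val}(\mathrm P)\bigr)\,\delta .
$$

**Proof.** The first inequality holds because $X\cap L_\delta\subseteq X$. For the second, take $z=x^*$ in (1). Convexity gives $F(y_\delta)-F(x^*)\le(1-s)(M-F(x^*))$, and $1-s<(1+c)\delta$. □

The constant depends on $x^*$, so this is a rate of convergence and not a stopping rule.

For completeness, we also derive the bound in Theorem 3 of Carrizosa and Puerto (1995). The argument is theirs, condensed. In our coordinates, put

$$
G(w)=\phi(\gamma_1(w),\dots,\gamma_n(w)),\qquad U=\max G(\pm u\pm v),\qquad \rho_\delta=\sup_{x\in X}\ \inf_{y\in X\cap L_\delta}\|y-x\|_\infty .
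$$

The function $G$ is convex, so $G\le U$ on $[-1,1]^2$. By the triangle inequalities, monotonicity and homogeneity,

$$
F(y)\le F(x)+G(y-x)\le F(x)+U\|y-x\|_\infty .
$$

Taking $x\in S$ and the infimum over $y\in X\cap L_\delta$ gives $\operatorname{val}(\mathrm P_\delta)\le\operatorname{val}(\mathrm P)+U\rho_\delta$.

### Lattices rebuilt at each iteration

The original theorem, like Theorem 1, concerns lattices with fixed $x^1,u,v$. The algorithm of Carrizosa and Puerto also changes these data, as follows.

Start from different points $p^0,q^0\in X$, and let $\delta_k=\lambda^{-k}$ with $\lambda>1$. At iteration $k\ge0$, put $u_k=q^k-p^k$ and choose $v_k\ne0$ orthogonal to $u_k$. Let $p^{k+1}$ and $q^{k+1}$ be the best and second best feasible points of $p^k+\delta_k\mathbb Zu_k+\delta_k\mathbb Zv_k$.

With no restriction on $v_k$, this process can fail (Example 3). Under a mild restriction it converges. Here we use the classical inner-ball argument described in the Introduction, which is uniform in the position of the lattice. Norms are now Euclidean.

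**Theorem 2.** *If $\{v_k\}$ is bounded, or if $\|v_k\|=\|u_k\|$ for all $k$, then every accumulation point of $\{p^k\}$ belongs to $S$.*

**Proof.** Let $M_k=\max\{F(p^k),F(q^k)\}$. By convexity, $p^k$ and $p^k+\delta_ku_k$ are two feasible lattice points of value at most $M_k$. Since level sets are compact, the two best points exist, and $M_{k+1}\le M_k$. Thus $\{u_k\}$ is bounded, and $h_k=\delta_k(\|u_k\|+\|v_k\|)\to0$.

The affine hull $E$ of $X$ is either the plane or the line through $p^k$ and $q^k$. In both cases, rounding coordinates shows that each closed ball of $E$ of radius $h_k$ meets the $k$-th lattice. The set $X$ contains a nondegenerate triangle or segment, respectively, and hence a closed ball $B$ of $E$ of some radius $r>0$.

Let $z\in X$ and $\tau_k=h_k/r$. For large $k$, the set $(1-\tau_k)z+\tau_kB$ is a ball of $E$ of radius $h_k$ contained in $X$. It contains a lattice point $y^k$, and $y^k\to z$. Since $F(p^{k+1})\le F(y^k)$, we conclude as in Theorem 1. □

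## 5. Some examples

In all examples $x^1=(0,0)$ and $x^2=(1,0)$ in Cartesian coordinates. In the first two, $v=(0,1)$.

**Example 1.** Let $X$ be the triangle with vertices $x^1$, $x^2$ and $z=(\sqrt2,\tfrac12)$. For $\delta=10^{-k}$, $k\ge1$, the lattice point nearest to $z$ has height $\frac12$ and differs from $z$, so it is infeasible. Table 1 lists the feasible points given by (1) with $c=2$.

Table 1. The construction of Lemma 1

| $\delta$ | $s$ | $t$ (rounded) | $y_\delta$ |
|---|---|---|---|
| $10^{-1}$ | 0.8 | 0.0686 | (1.2, 0.4) |
| $10^{-2}$ | 0.98 | 0.0041 | (1.39, 0.49) |
| $10^{-3}$ | 0.998 | 0.0006 | (1.412, 0.499) |

**Example 2.** The hypothesis $x^2\in X$ cannot be dropped. If $X$ is the line through the origin and $z=(1,\sqrt2)$, then $X\cap L_\delta=\{x^1\}$ for all $\delta$. The conclusion of Lemma 1 fails, and so does that of Theorem 1 for $F(x)=\|x-z\|$.

**Example 3.** Theorem 2 needs some condition on $v_k$. Take $X=\mathbb R^2$, $F(x)=\|x-(0,1)\|$, $p^0=x^1$, $q^0=x^2$ and $v_k=(0,10/\delta_k)$. Suppose $p^k$ is the origin and $u_k$ is horizontal of length at most $1$, as holds for $k=0$. Lattice points off the horizontal axis then have value at least $9$, so $p^{k+1}=(0,0)$ and $q^{k+1}=\pm\delta_ku_k$. By induction $F(p^k)=1$ for all $k$, whereas $\operatorname{val}(\mathrm P)=0$.

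## 6. Conclusions

The convergence theorem of Carrizosa and Puerto follows from the single convex combination (1) and a passage to the limit. The two feasible points that define the lattice do the work usually assigned to an interior ball. The argument supplies the step left unproved in the original paper, applies to every continuous objective, and gives a linear error bound for the location objective.
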